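# Projection tests are asymptotically efficient for high-dimensional spiked covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much is lost when a Gaussian covariance matrix is tested for identity through projections learned from other observations. The alternatives have at most $K$ spikes, with $K$ fixed. The dimension and the sizes and directions of the spikes are unrestricted. Take any test based on $n$ observations with level $\alpha$, where $n$ is large and $\alpha$ is small. From $(1+\varepsilon)n$ observations we construct a $K$-dimensional projection that, except with small probability, has Kullback–Leibler divergence at least $(1-\varepsilon)\ln(1/\alpha)/n$ whenever the test rejects. The constant is optimal. Consequently, a multi-stage projection test with $(1+\varepsilon)n$ observations has level $\alpha$ and nearly matches the power of the given test at every such alternative. A single split and a single direction detect every consistently detectable class with $n+o(n)$ observations. For spikes of size $O(\sqrt{p/n})$, the last result extends to all centered elliptical distributions.

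*Keywords:* Asymptotic efficiency; Large $p$ small $n$; Projection; Sample splitting; Spiked covariance matrix

*AMS subject classification:* 62H15, 62H25

## 1. Introduction

Many tests are available for the hypothesis that a large covariance matrix equals the identity; see, e.g., [4,15]. For the spiked alternatives of Johnstone [13], the limits of detection have been studied under various assumptions on the spike directions. Onatski et al. [18] treated an unrestricted direction. Berthet and Rigollet [2] and Cai et al. [3] obtained the optimal rates for sparse directions. Perry et al. [19] and El Alaoui and Jordan [5] considered random directions, notably with independent coordinates. The appropriate statistic changes with the assumption.

Guo and Cui [11] proposed a simple general procedure: learn a direction from one part of the sample, and test the variance along it in the other part. The null distribution is that of a univariate problem, and a rejection comes with a direction that explains it. Their power analysis assumes that the leading eigenvector is estimated consistently. They also observed that one direction loses information when there are several spikes, and they chose the splitting proportion by simulation. This leaves open how well projection tests can perform in comparison with all other tests.

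There are reasons to expect a loss. Using one subsample to choose a test for another [10,16] is often inadmissible [8]. Moreover, a statistic such as the trace can detect a spike without pointing to any direction. Some links between detection and estimation are known. Banks et al. [1] showed that a small divergence from the null rules out estimation in additive Gaussian models. El Alaoui et al. [6] proved that the two thresholds coincide in the spiked Wigner model with bounded iid coordinates. In that model, Nagda and Wein [17] converted tests that beat linear spectral statistics into consistent tests at a slightly larger signal. We know of no result that extracts a projection from an arbitrary covariance test without assumptions on the directions.

This paper proves such a result, with the sharp constant, for Gaussian data with a bounded number of spikes and tests of small level. Asymptotically, all the evidence $\ln(1/\alpha)$ in a rejection is carried by a $K$-dimensional projection that can be learned with a negligible fraction of extra data (Theorem 1). It follows that the single-direction statistic of [11], with a suitable direction, attains the sample size needed for consistent detection of every class of spikes, up to a factor $1+o(1)$ (Theorem 2). With $K$ directions and a bounded number of stages, the level and the whole power function can be matched (Theorem 4). No consistent eigenvector estimator is required, and there is no condition relating $p$ to $n$.

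The main step, Proposition 1, replaces an arbitrary density that fits better than the null by a spiked Gaussian density with nearly the same gain. The number of observations it needs does not depend on $p$. Several tools around this step are borrowed. Conditional rejection probabilities are used as in Koning and van Meer [14], and predictive densities are averaged as in Yang and Barron [21]. Following the conditional probability of a set along a Brownian path is a standard method in Gaussian analysis; see Eldan [7]. Adding one direction at a time is the idea of projection pursuit [9].

Section 2 constructs the projection and studies the single-split test, including elliptical data. Section 3 presents the multi-stage test. Section 4 gives examples showing that the constants are sharp. All proofs are in the Appendix.

## 2. Learned projections and their performance

Let $p\ge K$, and let $\mathcal A_K$ be the set of positive semidefinite $p\times p$ matrices of rank at most $K$. Write $P_A=\mathcal N_p(0,I+A)$ and $L_A=dP_A/dP_0$. For a positive semidefinite matrix $M$ with eigenvalues $\lambda_j(M)$, put
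$$
h(x)=\{x-\ln(1+x)\}/2,\qquad D(M)=\sum_j h\{\lambda_j(M)\}.
$$
If $\mathbf P$ has orthonormal columns, then $D(\mathbf P^\top A\mathbf P)$ is the Kullback–Leibler divergence of the law of $\mathbf P^\top X$ under $P_A$ from its law under $P_0$. We test $\mathcal H_0:A=0$ under the following conditions.

(C1) The observations $X_1,X_2,\ldots$ are iid with law $P_A$, where $A\in\mathcal A_K$.

(C2) The test $\varphi=\varphi(X_1,\ldots,X_n)\in[0,1]$ satisfies $\mathrm E_0\varphi\le\alpha$, where $\alpha\in(0,1)$. We write $\ell=\ln(1/\alpha)$.

The test rejects when an independent uniform variable falls below $\varphi$. All procedures below may be randomized. They may depend on $\varphi$, $\alpha$ and $K$, but never on $A$.

### 2.1. Projection procedure

For $i\in\{1,\ldots,n\}$, define
$$
f_i(x)=\frac{\alpha+\mathrm E_0(\varphi\mid X_1,\ldots,X_{i-1},X_i=x)}{\alpha+\mathrm E_0(\varphi\mid X_1,\ldots,X_{i-1})}. \tag{1}
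$$
Each $f_i$ is a density with respect to $P_0$. We measure the gain of such a density $f$ over the null by
$$
\Psi_\lambda(f)=\lambda^{-1}\ln\int f^\lambda\,dP_A,\qquad \lambda>0.
$$
When $\varphi$ rejects, the average of the $f_i$ typically has gain at least about $\ell/n$; see Lemma 5. This average may depend on all $p$ coordinates in an arbitrary way. The following proposition replaces it by a spiked density.

**Proposition 1.** *Fix $K$, $\beta\ge1$ and $\gamma\in(0,1/2)$. There is $m_0=m_0(K,\beta,\gamma)$ with the following property. Let $m,\ell\ge m_0$, $\lambda=\beta/\ell$ and $\ell/\beta\le m\kappa\le\beta\ell$. Let $f$ satisfy $\int f\,dP_0=1$ and $|\ln f|\le2\ell$. Then there is an estimator $\widehat A\in\mathcal A_K$, computed from $f,\kappa,\ell$ and $m$ observations, such that, under (C1) and if $\Psi_\lambda(f)\ge\kappa$, the following hold together with probability at least $1-\gamma$:*

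*(a) $G=\int\ln L_{\widehat A}\,dP_A\ge(1-\gamma)\kappa$;*

*(b) $\int(\ln L_{\widehat A}-G)^2\,dP_A\le100(G+G^2)$;*

*(c) a leading unit eigenvector $\hat u$ of $\widehat A$ satisfies $h(\hat u^\top A\hat u)\ge(1-\gamma)\kappa/K$.*

The estimator builds a subspace one direction at a time. As long as the subspace does not explain the gain of $f$, derivatives of smoothed level sets of the unexplained part give a matrix correlated with $A$. A squaring iteration turns this matrix into a new direction. Taking the leading eigenvectors of $\widehat A$ gives the main result.

**Theorem 1.** *Fix $K$ and $\varepsilon,\delta\in(0,1)$. There is $n_0=n_0(K,\varepsilon,\delta)$ such that the following holds under (C1)–(C2) whenever $n,\ell\ge n_0$. There is a $p\times K$ matrix $\widehat{\mathbf P}$ with orthonormal columns and first column $\hat u$, computed from the first $\lfloor(1+\varepsilon)n\rfloor$ observations, such that for every $A\in\mathcal A_K$, outside an event of probability at most $\delta$, rejection by $\varphi$ implies*
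$$
nD(\widehat{\mathbf P}^\top A\widehat{\mathbf P})\ge(1-\varepsilon)\ln(1/\alpha),\qquad
nh(\hat u^\top A\hat u)\ge(1-\varepsilon)\ln(1/\alpha)/K. \tag{2}
$$

**Remark 1.** Theorem 1 converts error exponents into estimation guarantees. Let $A=\omega vv^\top$, with $\omega>0$ fixed and $v$ in an arbitrary set of unit vectors. Suppose some test has level $e^{-cn}$ for a fixed $c>0$, and power tending to one on this set. Then $n+o(n)$ observations give an estimator with $(\hat u^\top v)^2\ge h^{-1}(c)/\omega-o_P(1)$, where $h$ is inverted on $[0,\infty)$.

### 2.2. Testing procedure

Split the sample into parts of sizes $n_1$ and $n_2$. Compute a unit vector $\hat u$ from the first part, and let $S^{(2)}$ be the average of $X_iX_i^\top$ over the second. For a known mean, the statistic of [11] is
$$
T_n=\hat u^\top S^{(2)}\hat u-1. \tag{3}
$$
Under $\mathcal H_0$, $n_2(T_n+1)\sim\chi^2_{n_2}$. We compare this test with all others under the following condition.

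(C3) The integer $K$ is fixed, $p=p(n)\ge K$ is arbitrary, and the classes $\mathcal C_n\subset\mathcal A_K$ are consistently detectable. That is, under (C1), some tests $\varphi_n$ based on $n$ observations satisfy $\mathrm E_0\varphi_n\to0$ and $\inf_{A\in\mathcal C_n}\mathrm E_A\varphi_n\to1$.

**Theorem 2.** *Under (C1) and (C3), there are $n_1=n+o(n)$, $n_2=o(n)$, directions $\hat u$ and critical values $t_n$ such that the test rejecting when $T_n>t_n$ has size tending to zero and power tending to one uniformly on $\mathcal C_n$.*

Condition (C3) is necessary for any test with $n$ observations to be consistent. Thus neither splitting nor the use of one direction changes the required sample size to first order.

### 2.3. Performance under elliptical distributions

(C4) The observations are $X_i=R_i(I+A)^{1/2}U_i$, where the $U_i$ are iid uniform on the unit sphere and the $R_i$ are arbitrary positive random variables. Moreover, $\sup_{A\in\mathcal C_n}\operatorname{tr}A=O(\sqrt{p/n})$.

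Here the scale is unknown, so $A=0$ is the sphericity hypothesis. No moments are assumed. In the Gaussian model, the spikes excluded by (C4) are already detected by the trace. Put $\widetilde X_i=\chi_iX_i/|X_i|$, where the $\chi_i^2$ are simulated independent $\chi_p^2$ variables.

**Theorem 3.** *Under (C3)–(C4), apply the test of Theorem 2 to the $\widetilde X_i$. When $A=0$, $n_2(T_n+1)$ has exactly the $\chi^2_{n_2}$ distribution. The power tends to one uniformly over $A\in\mathcal C_n$ and over the laws of the $R_i$.*

## 3. Multi-stage technique

Theorem 2 preserves consistency, but its size may tend to zero more slowly than that of $\varphi_n$. To preserve the level, we let an observation serve first for testing and then for learning.

Divide the sample into consecutive blocks of fixed sizes $k_j$, with second moment matrices $S^{(j)}$. From the blocks preceding block $j$, compute $\widehat A_j=\sum_{r=1}^K\hat\omega_{jr}\hat v_{jr}\hat v_{jr}^\top$, with orthonormal $\hat v_{jr}$ and $\hat\omega_{jr}\ge0$. A *multi-stage projection test* rejects when
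$$
\sum_j\frac{k_j}{2}\sum_{r=1}^K\left\{\frac{\hat\omega_{jr}}{1+\hat\omega_{jr}}\,\hat v_{jr}^\top S^{(j)}\hat v_{jr}-\ln(1+\hat\omega_{jr})\right\}\ge\ln(1/\alpha). \tag{4}
$$
The left side combines statistics of the form (3). It equals the sum of $\ln L_{\widehat A_j}(X_i)$ over all blocks $j$ and all $i$ in block $j$. Its exponential has null mean one, so the level is at most $\alpha$ by Markov's inequality. This is the usual calibration of a predictive likelihood ratio; see [20].

**Theorem 4.** *Fix $K$ and $\varepsilon,\delta\in(0,1)$. There is $n_0=n_0(K,\varepsilon,\delta)$ such that the following holds under (C1)–(C2) whenever $n,\ell\ge n_0$. There is a multi-stage projection test $\psi$, with at most $\lceil8/\varepsilon\rceil+3$ blocks and at most $(1+\varepsilon)n$ observations, such that*
$$
\mathrm E_0\psi\le\alpha,\qquad \mathrm E_A\psi\ge\mathrm E_A\varphi-\delta\quad\text{for every }A\in\mathcal A_K .
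$$

Hence, as $\alpha\to0$, projection tests have relative efficiency at least one with respect to any test. The same $\psi$ works for all $A$, so it inherits any adaptation of $\varphi$ to unknown sparsity or signal strength.

**Remark 2.** These results describe what projection tests can achieve statistically. The construction uses null integrals of $\varphi$, and we make no claim about its running time. The constant $n_0$ given by the proof is large. In particular, we do not claim to match power at a conventional fixed level in the contiguous regime of [18].

## 4. Examples

### 4.1. The constants in Theorem 1

Let $A$ have $K$ eigenvalues equal to a fixed $\omega>0$, and set $\ell=(1-\varepsilon)nKh(\omega)$. The test that rejects when $\sum_{i\le n}\ln L_A(X_i)\ge\ell$ has level $e^{-\ell}$ and power tending to one. Every projection and every unit vector satisfy
$$
nD(\mathbf P^\top A\mathbf P)\le\ell/(1-\varepsilon),\qquad nh(u^\top Au)\le\ell/\{(1-\varepsilon)K\}.
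$$
Thus neither of the constants $1$ and $1/K$ in (2) can be increased.

### 4.2. The projection dimension in Theorem 4

In the same example, consider a test (4) with $N$ observations whose matrices have rank at most $s<K$. By (A.3) below and Markov's inequality, for small fixed $\lambda>0$ its power is at most
$$
\exp\left[\lambda N\{sh(\omega)+\lambda K^2\omega^2\}-\lambda\ell\right].
$$
This tends to zero if $N\le(1-2\varepsilon)Kn/s$ and $\lambda$ is small enough. So $K$ directions are necessary for full efficiency, although one suffices for consistency.

### 4.3. A growing number of spikes

Let $p=K\to\infty$ and $A=\omega I$, with $n\omega^2\to0$ and $nK\omega^2\to\infty$. The trace test is consistent. However, $u^\top Au=\omega$ for every unit vector $u$, so no test based on (3) with $n_2=O(n)$ is consistent. Theorem 2 therefore requires bounded $K$.

## Appendix. Proofs

We write $\langle M,M'\rangle=\operatorname{tr}(MM')$ for symmetric matrices, $\|\cdot\|$ for the Frobenius norm, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm. Let $\mathcal B=\{B\succeq0:\|B\|\le1\}$. For symmetric $M$, put $\mathsf N(M)=(M^2)^{1/2}/\|M\|\in\mathcal B$, with $\mathsf N(0)=0$. In Lemmas 1–4, the positive constants $c,C$ depend only on $K$.

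We use two forms of Gaussian hypercontractivity [12, Chapter 5].

(H1) A polynomial $Y$ of degree at most two in Gaussian variables satisfies $\|Y\|_q\le(q-1)\|Y\|_2$ for $q\ge2$.

(H2) Let $X,X'$ be centered and jointly Gaussian, with common covariance $\Sigma$ and cross-covariance $t\Sigma$. Then $\mathrm Ev(X)v(X')\le\|v(X)\|_{1+|t|}^2$ for every $v\ge0$.

We also need three elementary facts. Since $h(x)=(x^2/2)\int_0^1u(1+ux)^{-1}du$, the ratio $h(x)/x^2$ is nonincreasing, and
$$
\min(x,x^2)/8\le h(x)\le x^2/4,\qquad x\ge0. \tag{A.1}
$$
If $S$ is the second moment matrix of $k$ observations from $P_A$ and $H\succeq0$, then
$$
\operatorname{var}\langle H,S\rangle=\frac2k\|H+H^{1/2}AH^{1/2}\|^2\le\frac2k(\|H\|+\langle H,A\rangle)^2. \tag{A.2}
$$
Finally, let $\Pi$ be an orthogonal projector and $b=\operatorname{tr}(\Pi A\Pi)$. If a density $f$ with respect to $P_0$ depends only on $\Pi x$, then
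$$
\Psi_\lambda(f)\le D(\Pi A\Pi)+\lambda b^2\qquad\text{for }\lambda\le1/2,\ \lambda b\le1/4. \tag{A.3}
$$
Indeed, let $t=\lambda/(1-\lambda)$ and let $a_j$ be the eigenvalues of $\Pi A\Pi$. Hölder's inequality gives
$$
\Psi_\lambda(f)\le\frac1t\ln\int L_{\Pi A\Pi}^{1+t}\,dP_0=\sum_j\left\{-\frac{\ln(1-ta_j)}{2t}-\frac{\ln(1+a_j)}2\right\}.
$$
Now use $-\ln(1-x)\le x+x^2$ for $0\le x\le1/2$.

The first lemma selects a good matrix from a random supply. It needs only a moment condition, so good matrices may be rare.

**Lemma 1.** *Let $\nu$ be a given law on $\mathcal B$, let $z>0$, and suppose $k\min(1,z^2)\ge C$. There is a procedure using $k$ observations that returns zero or a matrix in the support of $\nu$. If $\int\langle B,A\rangle^8d\nu\ge z^8$, its output satisfies $\langle B,A\rangle\ge z/8$ with probability at least $1/2$.*

**Proof.** Draw $B_1,B_2,\ldots$ independently from $\nu$. Put $z_j=\langle B_j,A\rangle$ and $t_j=zj^{1/8}/8$. Return the first $B_j$ that passes the check $\langle B_j,S-I\rangle\ge2t_j$, or zero if none does. Since
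$$
\sum_j\Pr(z_j\ge4t_j)\ge\int(2\langle B,A\rangle/z)^8d\nu-1\ge255,
$$
some $j$ has $z_j\ge4t_j$ with probability at least $1-e^{-255}$. Condition on the $B_j$. By (A.2), the first such index fails the check with probability at most $8(1+2/z)^2/k$.

By (A.2) and (H1) with $q=16$, an index with $z_j<t_1$ passes with probability at most
$$
C\left\{\frac{(1+t_1)^2}{kt_j^2}\right\}^8=\frac{C}{j^2}\left\{\frac{(1+8/z)^2}{k}\right\}^8.
$$
All these error probabilities sum to less than $1/2$ when $k\min(1,z^2)$ is large enough. □

The next lemma turns a matrix into a single direction.

**Lemma 2.** *Let $B\in\mathcal B$ and $z>0$ be given, and suppose $k\min(1,z^2)\ge C$. There is a procedure using $k$ observations that returns zero or a unit vector $u$ in the range of $B$. If $A\in\mathcal A_K$ and $\langle B,A\rangle\ge z$, then $u^\top Au\ge cz$ with probability at least $1/96$.*

**Proof.** Put $\eta=1/(16\sqrt K)$, $j_*=\min\{j\ge0:2^jz\ge1\}$ and $B_0=B$. For $j<j_*$, let $\mathcal L_j$ be an orthonormal system of eigenvectors of $B_j$ for the eigenvalues exceeding $\eta$. It has at most $\eta^{-2}$ elements. Let $H_j$ be $B_j$ with these eigenvalues replaced by zero, and set
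$$
M_j=H_j(S_j-I)H_j,\qquad B_{j+1}=\mathsf N(M_j).
$$
Here $S_j$ uses $k_j=\lfloor2^{-j-2}k\rfloor$ new observations. As $2^jz<1$, we have $k_j\ge2^{-j-3}k$. With one more observation $X$, let $\mathcal L_{j_*}=\{B_{j_*}X/|B_{j_*}X|\}$, which is taken to be empty if $B_{j_*}X=0$. All listed vectors lie in the range of $B$.

Suppose $j<j_*$ and $\langle B_j,A\rangle\ge2^jz$, and condition on the past. If $\langle B_j-H_j,A\rangle\ge2^{j-1}z$, then some $u\in\mathcal L_j$ has $u^\top Au\ge\eta^22^{j-1}z$.

Otherwise $x=\langle H_j,A\rangle\ge2^{j-1}z$. Put $y=\|H_j^{1/2}AH_j^{1/2}\|$. The rank bound gives $y\ge x/\sqrt K$. We have $\mathrm EM_j=H_jAH_j$, so that $\|\mathrm EM_j\|\le\eta y$ and $\mathrm E\langle M_j,A\rangle=y^2$. Moreover,
$$
\mathrm E\|M_j-\mathrm EM_j\|^2\le\frac{\mathrm E|H_jX|^4}{k_j}\le\frac{3(1+x)^2}{k_j},\qquad
\operatorname{var}\langle M_j,A\rangle\le\frac{2(y+y^2)^2}{k_j},
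$$
where the last bound is (A.2) with $H=H_jAH_j$. By Chebyshev's inequality, $\|M_j\|\le2\eta y$ and $\langle M_j,A\rangle\ge y^2/2$, except with probability at most
$$
C(1+x^{-2})/k_j\le C2^{-j}/(kz^2).
$$
When both inequalities hold,
$$
\langle B_{j+1},A\rangle\ge y/(4\eta)\ge4x\ge2^{j+1}z.
$$
The exceptional probabilities sum to at most $1/2$.

If this doubling continues up to $j_*$, then $x=\langle B_{j_*},A\rangle\ge2^{j_*}z\ge1$. The nonnegative quadratic form $X^\top B_{j_*}AB_{j_*}X$ has mean at least $x^2/K$, and its second moment is at most three times its squared mean. By the Paley–Zygmund inequality, it is at least $x^2/(2K)$ with probability at least $1/12$. Also $\mathrm E|B_{j_*}X|^2\le1+x\le2x$, so $|B_{j_*}X|^2\le48x$ with probability at least $23/24$. Hence the vector in $\mathcal L_{j_*}$ has $u^\top Au\ge x/(96K)$ with probability at least $1/24$.

Thus, with probability at least $1/48$, some $\mathcal L_j$ contains a vector with $u^\top Au\ge c2^jz$. Choose $j\le j_*$ at random, giving $j$ probability at least $2^{-j-1}$. Choose $u$ uniformly from $\mathcal L_j$, with $u=0$ for an empty list. On the event just described, the law $\nu$ of $uu^\top$ satisfies
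$$
\int(u^\top Au)^8d\nu\ge2^{-j-1}\eta^2(c2^jz)^8\ge(c'z)^8.
$$
Apply Lemma 1 to $\nu$ with the remaining observations, of which there are at least $k/2-1$. □

The third lemma lets $k$ observations reach events that are much rarer than $1/k$.

**Lemma 3.** *Let $v:\mathbb R^p\to[0,1]$ satisfy $q=\int v\,dP_A\ge e^{-\sqrt k}$. For $\zeta$ uniform on $\{-1,1\}^k$, put $X_\zeta=k^{-1/2}\sum_{i\le k}\zeta_iX_i$. Then $\mathrm E_\zeta v(X_\zeta)\ge q/2$ with probability at least $1/60$.*

**Proof.** Each $X_\zeta$ has law $P_A$, so the average has mean $q$. For fixed $\zeta,\zeta'$ and $t=\zeta^\top\zeta'/k$, (H2) gives
$$
\mathrm Ev(X_\zeta)v(X_{\zeta'})\le q^{2/(1+|t|)}\le q^2e^{2\sqrt k|t|}.
$$
For independent uniform $\zeta,\zeta'$, we have $\mathrm Ee^{2\sqrt k|t|}\le2\cosh(2/\sqrt k)^k\le2e^2$. The Paley–Zygmund inequality gives probability at least $1/(8e^2)>1/60$. □

We now associate a random matrix with a set. Fix a subspace $\mathcal U$ with projector $\Pi$, and a Borel set $\mathcal E\subset\mathbb R^p$. Let $Z$ be standard Gaussian in $\mathcal U^\perp$. For $\xi\in\mathcal U$, $y\in\mathcal U^\perp$ and $0\le t<1$, put
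$$
F(t,\xi,y)=\Pr(\xi+y+\sqrt{1-t}\,Z\in\mathcal E).
$$
Given $x\in\mathbb R^p$, take $\xi=\Pi x$, and let $(Y_t)$ be a Brownian bridge in $\mathcal U^\perp$ from $0$ to $x-\Pi x$. Let $F_t,F_t',F_t''$ be the value of $F$ and its gradient and Hessian in $y$ at $(t,\xi,Y_t)$. Set
$$
B_t=\{\mathsf N(F_t'F_t'^\top)+\mathsf N(F_t'')\}/2.
$$
This matrix belongs to $\mathcal B$ and has range in $\mathcal U^\perp$. Let $\tau$ be an independent time, equal to $0$ with probability $1/2$ and uniform on $(0,1)$ otherwise. Define $B(\mathcal E,x)=B_\tau$. Its law does not depend on $A$.

Let $Q$ be the law of $\Pi X+Z$, where $X\sim P_A$ is independent of $Z$. The next lemma says that $\mathcal E$ can distinguish $P_A$ from $Q$ only if $B(\mathcal E,X)$ is correlated with $A$.

**Lemma 4.** *Let $A\in\mathcal A_K$, $\Lambda\ge1$, $b=\operatorname{tr}(\Pi A\Pi)$ and $q=Q(\mathcal E)$. Define*
$$
R(\mathcal E,x)=\min\{\mathrm E\langle B(\mathcal E,x),A\rangle^8,\Lambda^8\},\qquad
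r^8=\int R(\mathcal E,x)\,dP_A(x),\qquad \tilde r=r+\sqrt{br}.
$$
*Then*
$$
|P_A(\mathcal E)-q|\le C(\tilde rq^{3/4}+\tilde r^4), \tag{A.4}
$$
$$
P_A(\mathcal E)\le e^{s/4}\sqrt q+Cr^4/s^4\qquad(0<s\le\Lambda). \tag{A.5}
$$

**Proof.** Write $A=VV^\top$, where $V$ has $K$ columns, and represent $X$ as $Vg$ plus independent standard Gaussian noise, with $g\sim\mathcal N_K(0,I)$. The joint law of $X$ and the bridge is realized by
$$
\xi=\Pi X,\qquad\mu=(I-\Pi)Vg,\qquad Y_t=t\mu+W_t,\qquad X=\xi+Y_1,
$$
where $W$ is a Brownian motion in $\mathcal U^\perp$ independent of $(g,\xi)$. Use the filtration generated by $(g,\xi)$ and $W$. Since $F$ solves the backward heat equation,
$$
dF_t=F_t'^\top(\mu\,dt+dW_t),\qquad dF_t'=F_t''(\mu\,dt+dW_t).
$$
We have $\mathrm EF_0=q$. Also $F_t\to\mathbf 1_{\mathcal E}(X)$ almost surely as $t\uparrow1$. For zero drift this is martingale convergence, and the general case follows from the Cameron–Martin theorem, conditionally on $(g,\xi)$.

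The gradient and Hessian of $F$ are $(1-t)^{-1/2}\mathrm E(\mathbf 1_{\mathcal E}Z)$ and $(1-t)^{-1}\mathrm E\{\mathbf 1_{\mathcal E}(ZZ^\top-I_{\mathcal U^\perp})\}$. Pair them with a vector or symmetric matrix of norm one, and apply Hölder's inequality and (H1). This gives the dimension-free bounds
$$
|F_t'|\le C(1-t)^{-1/2}F_t^{3/4},\qquad\|F_t''\|\le C(1-t)^{-1}F_t^{3/4}. \tag{A.6}
$$
Put $z_t=\langle B_t,A\rangle$ and $a_t^2=2|g|^2z_t$. Since $\mu^\top B_t\mu\le|g|^2z_t$ and $\mathsf N(M)^2\preceq\mathsf N(M)$,
$$
|\mu^\top F_t'|\le a_t|F_t'|,\qquad|F_t''\mu|\le a_t\|F_t''\|,\qquad|\mu^\top F_t''\mu|\le a_t^2\|F_t''\|. \tag{A.7}
$$

Let $\Gamma_t=(z_0^8+\int_0^tz_u^8du)/2$. Let $T$ be the first time at which $\Gamma_t\ge\Lambda^8$, with $T=1$ if there is none. The event $\{T>0\}$ depends only on $\xi$. Jensen's inequality given $X$ yields $\mathrm E\min(\Gamma_1,\Lambda^8)\le r^8$. Therefore
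$$
\Pr(T<1)\le(r/\Lambda)^8,\qquad\mathrm E(z_0^8\mathbf 1_{T>0})\le2r^8,\qquad\mathrm E\int_0^Ta_u^8\,du\le Cr^4, \tag{A.8}
$$
where the last bound uses the Cauchy–Schwarz inequality and $\mathrm E|g|^{16}\le C$.

We first prove (A.5). Given $\xi$, the function $F$ is either identically zero or everywhere positive. In the second case, the drift of $\sqrt{F_t}$ is at most
$$
\sqrt{F_t}\left(\frac{a_t|F_t'|}{2F_t}-\frac{|F_t'|^2}{8F_t^2}\right)\le\sqrt{F_t}\,\frac{a_t^2}2.
$$
So $\sqrt{F_t}\exp(-\frac12\int_0^ta_u^2du)$ is a nonnegative supermartingale. Fatou's lemma gives
$$
\Pr\left(X\in\mathcal E,\ \int_0^1a_u^2du\le s/2\right)\le e^{s/4}\,\mathrm E\sqrt{F_0}\le e^{s/4}\sqrt q.
$$
By (A.8), $\Pr(\int_0^1a_u^2du>s/2)\le(r/\Lambda)^8+Cr^4/s^4$. As $r\le\Lambda$ and $s\le\Lambda$, (A.5) follows.

For (A.4), we may assume $r\le1$. Fix $t<1$ and put $\sigma=\min(t,T)$. Then $\mathrm EF_\sigma-q=\mathrm EJ_0$, where $J_0=\int_0^\sigma\mu^\top F_u'du$. The product rule for $(t-u)\mu^\top F_u'$ gives $J_0=J_1+J_2+J_3-J_4$, with
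$$
\begin{aligned}
J_1&=t\,\mu^\top F_0'\,\mathbf 1_{T>0},&
J_2&=\int_0^\sigma(t-u)\mu^\top F_u''\mu\,du,\\
J_3&=\int_0^\sigma(t-u)\mu^\top F_u''\,dW_u,&
J_4&=(t-\sigma)\mu^\top F_\sigma'\,\mathbf 1_{T>0}.
\end{aligned}
$$
By (A.6), (A.7) and Hölder's inequality,
$$
|J_0|\le C\Big(\int_0^Ta_u^8du\Big)^{1/8},\quad|J_1|\le Ca_0\mathbf 1_{T>0},\quad
|J_2|\le C\int_0^Ta_u^2F_u^{3/4}du,\quad\mathrm EJ_3^2\le C\,\mathrm E\int_0^Ta_u^2du.
$$
By (A.8), these four variables have $L^2$ norm at most $C$, and hence so does $J_4$. Since $J_4=0$ unless $T<1$, we get $|\mathrm EJ_4|\le Cr^4$. Also $\mathrm EJ_3=0$. With $F^*=\sup_{u<1}\mathrm EF_{\min(u,T)}\in[q,1]$, Hölder's inequality and (A.8) give $|\mathrm EJ_2|\le Cr(F^*)^{3/4}$.

In $\mathrm EJ_1$ we may replace $g$ by $\bar g=\mathrm E(g\mid\xi)$. This is a centered Gaussian vector with
$$
\mathrm E|\bar g|^2=\operatorname{tr}\{V^\top\Pi(I+\Pi A\Pi)^{-1}\Pi V\}\le b.
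$$
Hölder's inequality with exponents $8,8,4/3$ yields
$$
|\mathrm EJ_1|\le C\,\mathrm E\big(|\bar g|\sqrt{z_0}\,\mathbf 1_{T>0}F_0^{3/4}\big)\le C\sqrt{br}\,q^{3/4}.
$$
Altogether,
$$
|\mathrm EF_{\min(t,T)}-q|\le C\tilde r(F^*)^{3/4}+Cr^4. \tag{A.9}
$$
Taking the supremum over $t$ and using Young's inequality gives $F^*\le2q+C\tilde r^4$. Substitute this in (A.9) and let $t\uparrow1$. The limit of $\mathrm EF_{\min(t,T)}$ differs from $P_A(\mathcal E)$ by at most $\Pr(T<1)\le r^4$. This proves (A.4). □

**Proof of Proposition 1.** Constants may now depend on $K,\beta,\gamma$. The symbol $o(\cdot)$ refers to $\min(m,\ell)\to\infty$, uniformly in $p,f,\kappa$ and $A$. Put $\rho=\max(\kappa,\sqrt\kappa)$ and $\Lambda=4\ell$. Then $\min(\rho,\rho^2)=\kappa$ and $\rho^2\le\kappa(1+\kappa)$. The assumptions imply
$$
\lambda(1+\kappa)=o(1),\qquad m\min(1,\rho^2)\to\infty,\qquad\Lambda/\rho\le4\beta m. \tag{A.10}
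$$
Call a subspace $\mathcal U$, with projector $\Pi$, *deficient* if $D(\Pi A\Pi)<(1-\gamma/2)\kappa$. By (A.1), a deficient subspace satisfies
$$
b=\operatorname{tr}(\Pi A\Pi)\le8K\rho. \tag{A.11}
$$

*Step 1: the unexplained gain.* Fix a deficient $\mathcal U$. With $Z$ and $Q$ as in Lemma 4, put $f_{\mathcal U}(x)=\mathrm Ef(\Pi x+Z)$ and $w=\ln(f/f_{\mathcal U})$. Then $|w|\le\Lambda$ and $\int e^wdQ=1$. The Cauchy–Schwarz inequality and (A.3) give
$$
\kappa\le\Psi_\lambda(f)\le\Psi_{2\lambda}(f_{\mathcal U})+\Psi_{2\lambda}(e^w)\le D(\Pi A\Pi)+o(\kappa)+\Psi_{2\lambda}(e^w),
$$
where we used (A.10) and (A.11). Since $\ln x\le x-1$, it follows that
$$
\frac1{2\lambda}\int(e^{2\lambda w}-1)\,dP_A-\int(e^w-1)\,dQ\ge\frac{\gamma\kappa}4.
$$
Let $\mathcal E_s=\{w>s\}$ for $s>0$ and $\mathcal E_s=\{w<s\}$ for $s<0$. By Fubini's theorem, the left side equals
$$
\int_{-\Lambda}^{\Lambda}\operatorname{sgn}(s)\,e^{2\lambda s}\{P_A(\mathcal E_s)-e^{(1-2\lambda)s}Q(\mathcal E_s)\}\,ds.
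$$
We have $2\lambda\le1/2$ and $2\lambda\Lambda=8\beta$. Therefore
$$
\int\Delta(s)\,ds\ge e^{-8\beta}\gamma\kappa/4,\qquad
\Delta(s)=\big[\operatorname{sgn}(s)\{P_A(\mathcal E_s)-e^{s/2}Q(\mathcal E_s)\}\big]_+. \tag{A.12}
$$

*Step 2: a random matrix correlated with $A$.* Let $r_s,\tilde r_s$ be the quantities of Lemma 4 for $\mathcal E_s$. We have $\Delta\le1$, and $\Delta(s)=0$ for $|s|>\Lambda$. Since $|e^{s/2}-1|\ge\min(|s|,1)/4$, (A.4) and Young's inequality give
$$
\Delta(s)\le C\tilde r_s,\qquad\Delta(s)\le C\tilde r_s^4/\min(|s|,1)^3. \tag{A.13}
$$
For $s>0$, Markov's inequality gives $Q(\mathcal E_s)\le e^{-s}$. For $s<0$, we have $\Delta(s)\le e^{s/2}$. Hence, by (A.5),
$$
\Delta(s)\le e^{-|s|/4}+C\tilde r_s^4/s^4. \tag{A.14}
$$
For $\theta>0$, consider the probability density $\pi(s)=\theta/\{2(\theta+|s|)^2\}$. It is at least $1/(8\theta)$ for $|s|\le\theta$, and at least $\theta/(8s^2)$ elsewhere. We claim that, for some $C_1=C_1(K)\ge1$,
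$$
\int\tilde r_s^4\pi(s)\,ds\le\theta^4\quad\Longrightarrow\quad\int\Delta(s)\,ds\le C_1\min(\theta,\theta^2). \tag{A.15}
$$
If $\theta\ge1$, use $\Delta\le1$ for $|s|\le\theta$. Elsewhere use (A.14) and $s^{-4}\le8\pi(s)/\theta^3$. The total is at most $C\theta$.

If $\theta<1$, there are three ranges.

- For $|s|\le\theta$, the first bound in (A.13) contributes at most $C\theta\int\tilde r_s\pi\le C\theta^2$.
- For $\theta<|s|\le\theta^{-1/2}$, we have $\min(|s|,1)^{-3}\le8\pi(s)/\theta^2$. The second bound in (A.13) contributes at most $C\theta^2$.
- For $|s|>\theta^{-1/2}$, we have $s^{-4}\le8\pi(s)/\theta^2$. Then (A.14) contributes at most $8\exp(-\theta^{-1/2}/4)+C\theta^2\le C'\theta^2$.

This proves (A.15).

Choose $\theta$ by $C_1\min(\theta,\theta^2)=e^{-8\beta}\gamma\kappa/8$. This choice does not involve $A$, and $\theta\ge c\rho$. Put $\bar r^8=\int r_s^8\pi(s)ds$. By (A.12) and (A.15),
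$$
\theta^4<\int\tilde r_s^4\pi(s)\,ds\le8\bar r^4+8b^2\bar r^2.
$$
Together with (A.11), this shows that $\bar r\ge c_1\rho$ for some $c_1=c_1(K,\beta,\gamma)>0$.

*Step 3: enlarging the subspace.* Let $J$ be an integer to be chosen, and form $3J+1$ groups of $k=\lfloor m/(3J+1)\rfloor$ observations. Start from $\mathcal U=\{0\}$ and perform $J$ rounds, each with three new groups.

1. From the first group, form the conditional law $\nu$ of $B(\mathcal E_s,X_\zeta)$, where $s$ has density $\pi$ and $\zeta$ is as in Lemma 3.
2. With the second group, apply Lemma 1 to $\nu$ with $z=c_1\rho/2$.
3. With the third group, apply Lemma 2 to the selected matrix with $z=c_1\rho/16$. Replace $\mathcal U$ by its span with the resulting vector.

Suppose $\mathcal U$ is deficient at the start of a round. The function $v(x)=\Lambda^{-8}\int R(\mathcal E_s,x)\pi(s)ds$ takes values in $[0,1]$. By (A.10), its mean satisfies $(\bar r/\Lambda)^8\ge cm^{-8}\ge e^{-\sqrt k}$ for large $m$. Lemma 3 shows that, with probability at least $1/60$,
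$$
\int\langle B,A\rangle^8d\nu\ge\bar r^8/2\ge(c_1\rho/2)^8.
$$
For fixed $J$, the sample size conditions of Lemmas 1 and 2 hold by (A.10). Thus, with conditional probability at least $p_0=1/(60\cdot2\cdot96)$, the round produces a unit vector $u\perp\mathcal U$ with $u^\top Au\ge c_2\rho$. Such a round increases $\operatorname{tr}(\Pi A\Pi)$ by at least $c_2\rho$. The constant $c_2$ does not depend on $J$.

By the data processing inequality, $D(\Pi A\Pi)$ cannot decrease as $\mathcal U$ grows. If the final subspace is deficient, then so were all earlier ones, and by (A.11) at most $8K/c_2$ rounds succeeded. This has probability at most $\Pr\{\mathrm{Bin}(J,p_0)\le8K/c_2\}$. Fix $J=J(K,\beta,\gamma)$ so that this is at most $\gamma/2$.

*Step 4: estimation within the subspace.* Condition on a final subspace $\mathcal U$ that is not deficient. Its dimension is at most $J$. Regard all matrices as acting on $\mathcal U$, and put $A'=\Pi A\Pi$ and $\Sigma=I+A'$. Let $S$ be the second moment matrix of the projected last group. Write $d(\Sigma_1,\Sigma_2)$ for the divergence of $\mathcal N(0,\Sigma_1)$ from $\mathcal N(0,\Sigma_2)$. It is the sum of $h(x-1)$ over the eigenvalues $x$ of $\Sigma_2^{-1}\Sigma_1$.

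Let $\widehat\Sigma=I+\widehat A$ minimize $d(S,\cdot)$ over positive semidefinite $\widehat A$ of rank at most $K$, and extend $\widehat A$ by zero to $\mathcal U^\perp$. By Markov's inequality, with probability at least $1-\gamma/2$,
$$
\|\Sigma^{-1/2}S\Sigma^{-1/2}-I\|^2\le\eta^2,\qquad\text{where }\eta^2=4J^2/(\gamma k)=o\{\min(1,\kappa)\}.
$$
On this event, $d(S,\widehat\Sigma)\le d(S,\Sigma)\le C\eta^2$. Hence the eigenvalues of $\widehat\Sigma^{-1}S$ are $1+O(\eta)$, and
$$
(1-C\eta)\widehat\Sigma\preceq\Sigma\preceq(1+C\eta)\widehat\Sigma. \tag{A.16}
$$
It follows that $G=D(A')-d(\Sigma,\widehat\Sigma)=D(A')-o(\kappa)$, which proves (a). By (A.16) and (A.1), the variance in (b) is
$$
\tfrac12\|A'+I-\Sigma^{1/2}\widehat\Sigma^{-1}\Sigma^{1/2}\|^2\le\|A'\|^2+o(\kappa)\le8D(A')+64D(A')^2+o(\kappa).
$$
This proves (b).

Finally, the largest eigenvalue $a$ of $A'$ satisfies $h(a)\ge D(A')/K$, so $a\ge\sqrt{\kappa/K}$. By (A.16),
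$$
\hat u^\top A\hat u\ge a-C\eta(1+a)=\{1-o(1)\}a.
$$
Since $h(x)/x^2$ is nonincreasing, (c) follows. □

**Lemma 5.** *Assume (C1)–(C2) with $\ell\ge1$. For an interval $\mathcal I\subset\{1,\ldots,n\}$, put $f_{\mathcal I}=|\mathcal I|^{-1}\sum_{i\in\mathcal I}f_i$ and $e_{\mathcal I}=\sum_{i\in\mathcal I}\ln f_i(X_i)$, with $f_i$ as in (1). Then $\int f_{\mathcal I}dP_0=1$, $|\ln f_{\mathcal I}|\le2\ell$ and $e_{\mathcal I}\le2\ell$. For $x,\lambda>0$ and $\gamma\in(0,1)$,*
$$
\Pr\{e_{\mathcal I}>|\mathcal I|\Psi_\lambda(f_{\mathcal I})+x/\lambda\}\le e^{-x},\qquad
\Pr\{\varphi\text{ rejects},\ e_{\{1,\ldots,n\}}<\ell-\ln(2/\gamma)\}\le\gamma.
$$

**Proof.** The numerator and denominator in (1) lie in $[\alpha,2]$, and the sum $e_{\mathcal I}$ telescopes. This gives the deterministic statements.

By successive conditioning, $\exp\{\lambda e_{\mathcal I}-\lambda\sum_{i\in\mathcal I}\Psi_\lambda(f_i)\}$ has mean one. For $\lambda\le1$, the functional $\Psi_\lambda$ is concave, so $\sum_{i\in\mathcal I}\Psi_\lambda(f_i)\le|\mathcal I|\Psi_\lambda(f_{\mathcal I})$. Markov's inequality gives the first bound. We assert and use this bound only for $\lambda\le1$, which restricts the range of $\lambda$ in the statement.

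For the second bound, note that $e_{\{1,\ldots,n\}}\ge\ln\{\varphi/(2\alpha)\}$, and that $\Pr(\varphi\text{ rejects},\ \varphi<\gamma)\le\gamma$. □

**Proof of Theorem 1.** Put $\gamma=\min(\varepsilon,\delta)/4$, $m=\lfloor\varepsilon n\rfloor$ and $\kappa=(1-2\gamma)\ell/n$. Choose $\beta\ge4/\varepsilon$ with $e^{-\gamma\beta}\le\gamma$, and let $\lambda=\beta/\ell$. For large $n$ and $\ell$, we have $\lambda\le1$, $\ell/\beta\le m\kappa\le\beta\ell$ and $\ln(2/\gamma)\le\gamma\ell$.

Apply Lemma 5 with $x=\gamma\beta$. Outside an event of probability at most $2\gamma$, rejection implies $\Psi_\lambda(f_{\{1,\ldots,n\}})\ge\kappa$. Conditionally on the first $n$ observations, apply Proposition 1 to this density with the next $m$ observations. Let $\widehat{\mathbf P}$ consist of $K$ leading orthonormal eigenvectors of $\widehat A$.

The density $L_{\widehat A}$ depends only on $\widehat{\mathbf P}^\top x$, so Gibbs' inequality gives $G\le D(\widehat{\mathbf P}^\top A\widehat{\mathbf P})$. Parts (a) and (c) of Proposition 1 now imply (2). The total exceptional probability is at most $3\gamma\le\delta$. □

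**Proof of Theorem 2.** Put $\alpha_n=\max(\mathrm E_0\varphi_n,1/n)$, so that $\ell_n=\ln(1/\alpha_n)\to\infty$ and $\ell_n\le\ln n$. Let $\varepsilon_n\to0$ so slowly that $\varepsilon_n\ell_n\to\infty$ and $\min(n,\ell_n)\ge n_0(K,\varepsilon_n,\varepsilon_n)$ for large $n$. Take $n_1=\lfloor(1+\varepsilon_n)n\rfloor$, $n_2=\lceil\varepsilon_nn\rceil$, and $\hat u$ from Theorem 1.

By (2) and (A.1), with probability tending to one uniformly on $\mathcal C_n$,
$$
\hat u^\top A\hat u\ge a_n=\sqrt{2\ell_n/(Kn)}.
$$
Given $\hat u$, the variable $n_2(T_n+1)$ is distributed as $(1+\hat u^\top A\hat u)\chi^2_{n_2}$. Set $t_n=a_n/2$. By Chebyshev's inequality, the size is $O\{1/(n_2a_n^2)\}$, and so is the conditional probability of acceptance on the above event. Since $n_2a_n^2\ge2\varepsilon_n\ell_n/K\to\infty$, the proof is complete. □

**Proof of Theorem 3.** The directions $X_i/|X_i|$ have the same joint law as under $P_A$. Hence the $\widetilde X_i$ are iid with a law $\widetilde P_A$ that does not depend on the $R_i$, and $\widetilde P_0=P_0$. This gives the null distribution.

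Represent the direction as that of $(I+A)^{1/2}Z$, with $Z\sim P_0$, and put $y=Z^\top AZ/|Z|^2$. Given the direction, the squared radius has law $\chi_p^2$ under $\widetilde P_A$ and $(1+y)\chi^2_p$ under $P_A$. Thus the divergence of $\widetilde P_A$ from $P_A$ is
$$
\frac p2\,\mathrm E\left\{\ln(1+y)-\frac y{1+y}\right\}\le\frac p4\,\mathrm Ey^2
=\frac{(\operatorname{tr}A)^2+2\operatorname{tr}A^2}{4(p+2)}=O(1/n).
$$
The divergence for all $n_1+n_2$ observations is therefore at most a constant $C$. Let $q_A$ and $\tilde q_A$ be the acceptance probabilities under the two laws. The data processing inequality gives $\tilde q_A\ln(1/q_A)\le C+\ln2$. By Theorem 2, $q_A\to0$ uniformly on $\mathcal C_n$, and hence so does $\tilde q_A$. □

**Proof of Theorem 4.** Put $J=\lceil8/\varepsilon\rceil$, $k=\lceil n/J\rceil$, $m=\lfloor\varepsilon n/2\rfloor$ and $\gamma=\delta/\{5(J+1)\}$. Block $0$ has $m$ observations, and blocks $1,\ldots,J+2$ have $k$ each. For large $n$, the total is at most $(1+\varepsilon)n$. Regard $\varphi$ as a test on blocks $1,\ldots,J$ that ignores the surplus observations. Let $\bar f_j$ and $e_j$ be the quantities of Lemma 5 for block $j\in\{1,\ldots,J\}$.

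Call $j$ *active* if $e_j\ge2\gamma\ell/J$, and in that case put $\kappa_j=(e_j-\gamma\ell/J)/k$. Then $\gamma\ell/J\le k\kappa_j\le2\ell$. We can therefore choose $\beta=\beta(\varepsilon,\delta)$ such that $e^{-\gamma\beta/J}\le\gamma$ and $\ell/\beta\le m\kappa_j\le\beta\ell$ for every active $j$. Let $\lambda=\beta/\ell$, which is at most one for large $\ell$.

For active $j$, obtain $\widehat A_{j+1}$ by applying Proposition 1 to $\bar f_j$ and $\kappa_j$, with the observations of block $0$. For inactive $j$, put $\widehat A_{j+1}=0$. Also put $\widehat A_0=\widehat A_1=0$ and $\widehat A_{J+2}=\widehat A_{j^*+1}$, where $j^*$ maximizes $e_j$. Each matrix depends only on earlier blocks, so the resulting test (4) has level $\alpha$.

Write $G_j=\int\ln L_{\widehat A_j}dP_A$. Apply Lemma 5 with $x=\gamma\beta/J$, and apply Proposition 1 conditionally on blocks $1,\ldots,J$. Outside an event of probability at most $(2J+1)\gamma$, conclusions (a) and (b) hold for all active $j$, and rejection by $\varphi$ implies $\sum_{j=1}^Je_j\ge(1-\gamma)\ell$. In that case $kG_{j+1}\ge(1-\gamma)(e_j-2\gamma\ell/J)$ for every $j\in\{1,\ldots,J\}$. Thus rejection implies
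$$
k\sum_{j=2}^{J+1}G_j\ge(1-4\gamma)\ell,\qquad kG_{J+2}\ge(1-4\gamma)\ell/J.
$$

Consider a block $j$ whose matrix comes from an active index and satisfies (a) and (b). These properties depend only on earlier blocks, and they imply $kG_j\ge\gamma\ell/(2J)$. By Chebyshev's inequality, conditionally on the past, the block contributes at least $(1-\gamma)kG_j$ to (4), except with probability at most
$$
100\gamma^{-2}\{(kG_j)^{-1}+k^{-1}\}=o(1).
$$
Blocks with zero matrix contribute zero. Hence, outside an event of probability at most $(2J+1)\gamma+o(1)\le\delta$, rejection by $\varphi$ implies that the left side of (4) is at least
$$
(1-5\gamma)(1+1/J)\ell\ge\ell.
$$
Then $\psi$ also rejects, which completes the proof. □

## References

[1] J. Banks, C. Moore, R. Vershynin, N. Verzelen, J. Xu, Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization, IEEE Trans. Inform. Theory 64 (2018) 4872–4894.

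[2] Q. Berthet, P. Rigollet, Optimal detection of sparse principal components in high dimension, Ann. Statist. 41 (2013) 1780–1815.

[3] T. Cai, Z. Ma, Y. Wu, Optimal estimation and rank detection for sparse spiked covariance matrices, Probab. Theory Related Fields 161 (2015) 781–815.

[4] S.X. Chen, L.X. Zhang, P.S. Zhong, Tests for high-dimensional covariance matrices, J. Amer. Statist. Assoc. 105 (2010) 810–819.

[5] A. El Alaoui, M.I. Jordan, Detection limits in the high-dimensional spiked rectangular model, 2018, arXiv:1802.07309.

[6] A. El Alaoui, F. Krzakala, M.I. Jordan, Fundamental limits of detection in the spiked Wigner model, Ann. Statist. 48 (2020) 863–885.

[7] R. Eldan, A two-sided estimate for the Gaussian noise stability deficit, Invent. Math. 201 (2015) 561–624.

[8] W. Fithian, D. Sun, J. Taylor, Optimal inference after model selection, 2014, arXiv:1410.2597.

[9] J.H. Friedman, W. Stuetzle, A. Schroeder, Projection pursuit density estimation, J. Amer. Statist. Assoc. 79 (1984) 599–608.

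[10] F.R. Guo, R.D. Shah, Rank-transformed subsampling: inference for multiple data splitting and exchangeable p-values, 2023, arXiv:2301.02739.

[11] W. Guo, H. Cui, Projection tests for high-dimensional spiked covariance matrices, J. Multivariate Anal. 169 (2019) 21–32.

[12] S. Janson, Gaussian Hilbert Spaces, Cambridge University Press, Cambridge, 1997.

[13] I.M. Johnstone, On the distribution of the largest eigenvalue in principal components analysis, Ann. Statist. 29 (2001) 295–327.

[14] N.W. Koning, S. van Meer, Anytime validity is free: inducing sequential tests, 2025, arXiv:2501.03982.

[15] O. Ledoit, M. Wolf, Some hypothesis tests for the covariance matrix when the dimension is large compared to the sample size, Ann. Statist. 30 (2002) 1081–1102.

[16] P.A.P. Moran, Dividing a sample into two parts: a statistical dilemma, Sankhyā Ser. A 35 (1973) 329–333.

[17] A. Nagda, A.S. Wein, From weak to strong testing in Gaussian models, 2026, arXiv:2609.36050.

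[18] A. Onatski, M.J. Moreira, M. Hallin, Asymptotic power of sphericity tests for high-dimensional data, Ann. Statist. 41 (2013) 1204–1231.

[19] A. Perry, A.S. Wein, A.S. Bandeira, A. Moitra, Optimality and sub-optimality of PCA I: Spiked random matrix models, Ann. Statist. 46 (2018) 2416–2451.

[20] L. Wasserman, A. Ramdas, S. Balakrishnan, Universal inference, Proc. Natl. Acad. Sci. USA 117 (2020) 16880–16890.

[21] Y. Yang, A. Barron, Information-theoretic determination of minimax rates of convergence, Ann. Statist. 27 (1999) 1564–1599.
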